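# Healing an Index Shift: A Short Regret Analysis of Self-weighted Truncated Dual Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary regret analysis of Self-weighted Truncated Dual Averaging (STDA). Oiwa, Matsushima and Nakagawa claimed that its regret is at most $(\gamma D^2+G^2/\gamma)\sqrt T$ for every $T$. That statement cannot be proved, because it is false: we give counterexamples for every norm parameter $p\in[1,\infty]$. It becomes true, with the same algorithm and constants, when the penalty in the regret is shifted by one round. We prove this by expanding one scalar square. For the unshifted regret, the same identity gives the claimed bound up to an additive term linear in the dimension $d$. It also gives the claimed bound itself once $T$ exceeds a threshold of order $d^2$. Neither order in $d$ can be improved in general.**

***Keywords*—Online Learning, Dual Averaging, Sparsity-inducing Regularization, Regret Bound**

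## I. Introduction

An online learner predicts, receives one datum, and updates its weights. When there are many features, $L_1$-regularization keeps the model small. Regularized Dual Averaging (RDA) [2] combines the two by soft-thresholding the sum of past subgradients.

A common threshold tends to remove rare features. Oiwa, Matsushima and Nakagawa [1] therefore proposed STDA, in which the penalty on each feature grows with that feature's subgradients. Their main theorem, Theorem 1 of [1], asserts that STDA has exactly the regret bound of RDA. Their argument uses two conjugate-type functions, three lemmas and a gap sequence.

**We do not prove that theorem as printed, because it is false.** The penalty of round $t$ increases after the learner has chosen its weights, and the printed bound does not pay for this increase. We give a short proof of the theorem with one index corrected. We then determine how much of the printed statement survives.

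The remaining sections are arranged as follows.

- Section II: we recall STDA and the claimed bound.
- Section III: we give two counterexamples and locate the error.
- Section IV: we state the corrected bounds.
- Section V: we conclude. The proofs of the bounds follow in the Appendix.

### A. Related Work

Dual Averaging is due to Nesterov [3]. Xiao [2] added a fixed regularizer, and the argument of [1] adapts his analysis.

Later analyses treat these methods as Follow-the-Regularized-Leader (FTRL). McMahan [4] combines a Strong FTRL Lemma with a stability lemma. Orabona [5] starts from a regret equality. Joulani, György and Szepesvári [6] combine a regret decomposition with a bound on forward regret.

The timing of a changing penalty is a known issue in this literature. The composite bound in [4, Theorem 10] assumes non-increasing coefficients, and [6, Section 5] treats separately the case of a penalty known before prediction. The statement of our Theorem 1 is an instance of that case, and we do not claim it as new. One can also apply FTRL bounds to subgradients of loss plus penalty [4, Theorem 1]. For STDA this makes the coefficient of $\sqrt T$ depend on the dimension, which our Theorem 2 avoids.

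Our proof needs no conjugates, Bregman divergences, strong convexity lemma or leader lemma. It does not even use that the update solves a minimization problem. The device of expanding a square comes from Novikoff's Perceptron argument [7], and that of tracking a distance to a convex set comes from Blackwell [8]. Squared-distance expansions also underlie the analysis of FOBOS [9]. We know of no earlier source for the counterexamples or for Theorem 2.

## II. Self-weighted Truncated Dual Averaging (STDA)

Vectors are bold, $x^{(i)}$ is the $i$-th entry of $\mathbf x$, $\mathbf e_i$ is the $i$-th unit vector, and $[x]_+=\max(x,0)$. Fix positive constants $\lambda,V,\gamma,G,D$ and a parameter $p\in[1,\infty]$. Put $\beta_t=\gamma\sqrt t$ for $t\ge1$, $\beta_0=\gamma$, and $h(\mathbf w)=\|\mathbf w\|_2^2/2$.

The learner starts at $\mathbf w_1=\mathbf 0\in\mathbb R^d$. In round $t$ it receives a convex loss $\ell_t$ and takes $\mathbf g_t\in\partial\ell_t(\mathbf w_t)$. Define

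$$
s_t^{(i)}=\sum_{\tau=1}^t g_\tau^{(i)},\qquad
a_t^{(i)}=\lambda\min\Big\{V,\ \big\|(g_1^{(i)},\dots,g_t^{(i)})\big\|_p\Big\},\qquad
A_t^{(i)}=\sum_{\tau=1}^t a_\tau^{(i)},
$$

all three being zero at $t=0$. The penalty is $\Psi_t(\mathbf w)=\sum_i a_t^{(i)}|w^{(i)}|$, so that $0=\Psi_0\le\Psi_1\le\cdots$. Algorithm 1 of [1], with the cap $V$ required by its theorem, is the update

$$
\beta_t\,w_{t+1}^{(i)}=-\operatorname{sign}\big(s_t^{(i)}\big)\Big[\,|s_t^{(i)}|-A_t^{(i)}\Big]_+ . \tag{1}
$$

The regret is

$$
R(T)=\sum_{t=1}^T(\ell_t+\Psi_t)(\mathbf w_t)-\inf_{\mathbf u}\sum_{t=1}^T(\ell_t+\Psi_t)(\mathbf u). \tag{2}
$$

The theorem of [1] has two hypotheses:

- (H1) $\|\mathbf g_t\|_2\le G$ for all $t$.
- (H2) The infimum in (2) is attained at some $\mathbf u$ with $h(\mathbf u)\le D^2$.

It claims that, for every $T\ge1$,

$$
R(T)\le B(T):=\Big(\gamma D^2+\frac{G^2}{\gamma}\Big)\sqrt T. \tag{3}
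$$

In [1], (H1) is written with the dual of an unnamed norm, in which the proof takes $h$ to be 1-strongly convex. Any such dual norm dominates $\|\cdot\|_2$, so our upper bounds cover all these choices.

## III. Failure of the Printed Bound

In both examples below, $\mathbf u=\mathbf 0$ is optimal. Hence (H2) holds for every $D>0$.

### A. Repeated Feature Problem ($p<\infty$)

Let $V\ge2$, $0<\lambda<1-2^{-1/p}$ and $T=2d$. Present each feature twice, with opposite labels, under the hinge loss:

$$
\ell_{2j-1}(\mathbf w)=[1-w^{(j)}]_+,\qquad \ell_{2j}(\mathbf w)=[1+w^{(j)}]_+\qquad(j=1,\dots,d).
$$

Each pair of rounds costs any fixed vector at least 2, and costs $\mathbf 0$ exactly 2. Induction on $j$ in (1) gives

$$
\mathbf w_{2j-1}=\mathbf 0,\qquad \mathbf g_{2j-1}=-\mathbf e_j,\qquad
\mathbf w_{2j}=\frac{1-\lambda}{\beta_{2j-1}}\,\mathbf e_j,\qquad \mathbf g_{2j}=\mathbf e_j .
$$

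Thus (H1) holds with $G=1$, and $a_{2j}^{(j)}=2^{1/p}\lambda$. Put $\kappa=(1-\lambda)(1+2^{1/p}\lambda)$, which exceeds 1 by the choice of $\lambda$. Since $(2j-1)^{-1/2}\ge\sqrt{2j+1}-\sqrt{2j-1}$,

$$
R(T)=\frac\kappa\gamma\sum_{j=1}^d\frac1{\sqrt{2j-1}}\ \ge\ \frac\kappa\gamma\big(\sqrt T-1\big).
$$

This contradicts (3) whenever $\gamma^2D^2<\kappa-1$ and $d$ is large. For instance, $p=\gamma=1$, $\lambda=D=1/4$ and $T=400$ give

$$
R(T)\ge21.375>21.25=B(T).
$$

The error in [1] is in its Lemma 3. With the inequalities correctly oriented, the last step of that proof needs $\Psi_{t+1}\le\Psi_t$, whereas the penalties increase. In the numerical instance above, the lemma at $t=1$ asserts $21/32\le1/2$.

### B. Growing Value Range Problem ($p=\infty$)

Let $\lambda=1/2$ and $V\ge1$. For positive integers $k,m$, put

$$
T=128k^2m^3,\qquad d=64km^3,\qquad \ell_t(\mathbf w)=-\langle\mathbf w,\mathbf x_t\rangle .
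$$

Starting at round $T/4+(j-1)k+1$, feature $j$ takes the value $1/m$ for $km^2$ rounds and then the value 1 for one round. At all other times it is zero. In any round, at most $m^2$ features are in the first phase and at most one is in the second. So (H1) holds with $G^2=2$.

Fix a feature, drop its index, and write $\theta_t=\beta_tw_{t+1}$. By (1), $\theta_t=[\sum_{\tau\le t}(x_\tau-a_\tau)]_+$. It rises by $1/(2m)$ in each of $km^2$ rounds, and then rises once by $1/2$. It then falls by $1/2$ in each of $km+1$ rounds, reaching exactly zero, where it stays.

This takes at most $4km^2\le T/4$ rounds, all in $(T/4,T]$, and $\theta_t\le km$ throughout. In particular $\theta_T=0$, so $|s_T|\le A_T$. A comparator pays $s_Tu+A_T|u|\ge0$ in this coordinate, and hence $\mathbf 0$ is optimal.

The learner pays $(a_t-x_t)w_t=(\theta_{t-1}-\theta_t)\theta_{t-1}/\beta_{t-1}$ in round $t$. For $t>T/4$ we have $1/\beta_{t-1}-1/\beta_t\le4/(\gamma T^{3/2})$. Its total in this coordinate is therefore

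$$
\sum_{t=1}^T\frac{(\theta_t-\theta_{t-1})^2}{2\beta_{t-1}}
-\sum_{t=1}^T\frac{\theta_t^2}2\Big(\frac1{\beta_{t-1}}-\frac1{\beta_t}\Big)
\ \ge\ \frac{km}{8\gamma\sqrt T}-\frac{8k^3m^4}{\gamma T^{3/2}}
=\frac{km}{16\gamma\sqrt T}.
$$

Summing over the $d=T/(2k)$ features gives

$$
R(T)\ge\frac{m\sqrt T}{32\gamma}. \tag{4}
$$

As $m$ is arbitrary, no dimension-free constant factor repairs (3) for $p=\infty$. With $k=1$, the regret is $\Omega(T^{5/6})$.

## IV. Regret Analysis of STDA

The first repair charges both the learner and the comparator the latest penalty available when $\mathbf w_t$ is chosen.

**Theorem 1.** *Let $\{\mathbf w_t\}$ be generated by (1), and assume (H1). For every $T\ge1$ and every $\mathbf u$ with $h(\mathbf u)\le D^2$,*

$$
\sum_{t=1}^T(\ell_t+\Psi_{t-1})(\mathbf w_t)-\sum_{t=1}^T(\ell_t+\Psi_{t-1})(\mathbf u)\ \le\ \Big(\gamma D^2+\frac{G^2}\gamma\Big)\sqrt T. \tag{5}
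$$

Since $\Psi_{t-1}(\mathbf u)\le\Psi_t(\mathbf u)$, it follows under (H2) that

$$
R(T)\le B(T)+\sum_{t=1}^T(\Psi_t-\Psi_{t-1})(\mathbf w_t).
$$

The last sum is the term missing from [1]. It vanishes if $p=\infty$ and all subgradient entries lie in $\{0,\pm1\}$, because each $a_t^{(i)}$ then changes only while $w_t^{(i)}=0$. In that case (3) holds for every $T$.

The second repair leaves the definition of regret untouched.

**Theorem 2.** *Let $\{\mathbf w_t\}$ be generated by (1), and assume (H1) and (H2). Put $K=\max\{G,\lambda V\}$ and $\mu=\min\{1,\lambda,\lambda V/G\}$. For every $T\ge1$,*

$$
R(T)\le B(T)-\frac{\mu^2G^2}{2\gamma}\sqrt T+\frac{3dK^2}\gamma. \tag{6}
$$

*In particular, the printed bound (3) holds whenever $T\ge\big(6dK^2/(\mu^2G^2)\big)^2$.*

Both orders in $d$ are sharp. Take $m=128$ and $D=1/\gamma$ in Section III-B, and let $k$ grow. Then $B(T)=3\sqrt T/\gamma$ and $T=d^2/2^{26}$, while (4) gives

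$$
R(T)-B(T)\ge\frac{\sqrt T}\gamma=\frac d{2^{13}\gamma}.
$$

So the additive term cannot be made $o(d)$, and the threshold cannot be made $o(d^2)$.

## V. Conclusion

The regret bound printed for STDA fails because the penalty can grow after a prediction has been made. Shifting the penalty by one round restores the bound, with a proof that rests on one scalar identity. Without the shift, the bound holds for all horizons beyond order $d^2$. In particular, the $O(\sqrt T)$ rate claimed in [1] is correct in each fixed dimension. We have not determined the best dependence of Theorem 2 on $\lambda$, $V$ and $p$.

## References

[1] H. Oiwa, S. Matsushima, and H. Nakagawa, "Healing truncation bias: Self-weighted truncation framework for dual averaging," in *Proc. of ICDM*, 2012.

[2] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *Journal of Machine Learning Research*, vol. 11, pp. 2543–2596, 2010.

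[3] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, no. 1, pp. 221–259, 2009.

[4] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," *Journal of Machine Learning Research*, vol. 18, 2017. arXiv:1403.3465.

[5] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213.

[6] P. Joulani, A. György, and C. Szepesvári, "A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds," in *Proc. of ALT*, 2017. arXiv:1709.02726.

[7] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. of the Symposium on the Mathematical Theory of Automata*, 1962, pp. 615–622.

[8] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[9] J. Duchi and Y. Singer, "Efficient online and batch learning using forward backward splitting," *Journal of Machine Learning Research*, vol. 10, pp. 2899–2934, 2009.

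## Appendix: Proofs of the Regret Bounds

### A. Proof of Theorem 1

Fix a coordinate and drop its index. Put $\theta_t=\beta_tw_{t+1}$ and $z_t=\theta_{t-1}-g_t$, with $z_0=\theta_0=0$. By (1),

$$
|z_t+s_t|=|\theta_{t-1}+s_{t-1}|\le A_{t-1},
\qquad\text{hence}\qquad
|\theta_t|=\big[|s_t|-A_t\big]_+\le\big[|z_t|-a_t\big]_+ . \tag{7}
$$

Therefore $\sigma_t:=z_t^2-\theta_t^2-2a_t|\theta_t|\ge0$. Expanding $z_t^2=(\theta_{t-1}-g_t)^2$ gives

$$
g_tw_t+a_{t-1}|w_t|=\frac{g_t^2+z_{t-1}^2-z_t^2-\sigma_{t-1}}{2\beta_{t-1}}. \tag{8}
$$

Drop $\sigma_{t-1}$ and sum over $t$. Since $\beta_t$ is non-decreasing,

$$
\sum_{t=1}^T\big(g_tw_t+a_{t-1}|w_t|\big)\le\sum_{t=1}^T\frac{g_t^2}{2\beta_{t-1}}-\frac{z_T^2}{2\beta_T}. \tag{9}
$$

For the comparator, the first part of (7) gives

$$
\sum_{t=1}^T\big(g_tu+a_{t-1}|u|\big)=s_Tu+A_{T-1}|u|\ \ge\ -z_Tu\ \ge\ -\frac{z_T^2}{2\beta_T}-\frac{\beta_Tu^2}2. \tag{10}
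$$

Subtract (10) from (9), sum over coordinates, and use $\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle$. The left side of (5) is then at most

$$
\beta_TD^2+\frac{G^2}{2\gamma}\Big(1+\sum_{t=1}^{T-1}\frac1{\sqrt t}\Big)\le B(T).\qquad\square
$$

### B. Proof of Theorem 2

We again work in one coordinate, but keep the two terms discarded between (8) and (9):

$$
S=\sum_{t=1}^{T-1}\frac{\sigma_t}{2\beta_t},\qquad
N=\sum_{t=1}^T\frac{z_t^2}2\Big(\frac1{\beta_{t-1}}-\frac1{\beta_t}\Big).
$$

Put $M=\max_{t\le T}|w_t|$ and $Q=\sum_{t=1}^{T-1}g_t^2/(2\beta_t)$. The sequence $a_t$ is non-decreasing, and $a_t,|g_t|\le K$. Telescoping therefore gives

$$
\sum_{t=1}^T(a_t-a_{t-1})|w_t|\le KM,\qquad
\sum_{t=1}^T\frac{g_t^2}{2\beta_{t-1}}\le Q+\frac{K^2}{2\gamma}.
$$

Together with (8) and (10), these yield

$$
\sum_{t=1}^T\Big(g_t(w_t-u)+a_t\big(|w_t|-|u|\big)\Big)
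\le\frac{\beta_Tu^2}2+Q+\frac{K^2}{2\gamma}-S+(KM-N). \tag{11}
$$

**Lemma 1.** $S\ge\mu^2Q/2-K^2/(4\gamma)$.

*Proof.* We have $a_t\ge\lambda\min\{V,|g_t|\}\ge\mu|g_t|$. By (7), $\theta_t\ne0$ implies $\sigma_t\ge a_t^2$. We claim that

$$
\mu^2g_t^2\le\sigma_{t-1}+\sigma_t+a_t^2-a_{t-1}^2 .
$$

If $\theta_{t-1}\ne0$ or $\theta_t\ne0$, the right side is at least $a_t^2$. Otherwise $\sigma_t=g_t^2$, and the claim holds because $\mu\le1$. Divide by $4\beta_t$ and sum over $1\le t<T$, using $\beta_t\ge\beta_{t-1}\ge\gamma$. This gives $\mu^2Q/2\le S+K^2/(4\gamma)$. □

**Lemma 2.** $KM-N\le17K^2/(12\gamma)$.

*Proof.* By (7), $|\theta_t|\le|z_t|\le|\theta_{t-1}|+K$, so $|w_{t+1}|\le|w_t|+K/\beta_t$. For $t\ge2$ we have $1/\beta_{t-1}-1/\beta_t\ge\gamma^2/(2\beta_t^3)$. Hence, for such $t$,

$$
|w_{t+1}|^3-|w_t|^3\le3w_{t+1}^2\big(|w_{t+1}|-|w_t|\big)
\le\frac{3Kz_t^2}{\beta_t^3}
\le\frac{6Kz_t^2}{\gamma^2}\Big(\frac1{\beta_{t-1}}-\frac1{\beta_t}\Big).
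$$

Summing and using $|w_2|\le K/\gamma$ gives $M^3\le(K/\gamma)^3+12KN/\gamma^2$. With $x=\gamma M/K\ge0$, it follows that

$$
KM-N\le\frac{K^2}\gamma\Big(x-\frac{x^3-1}{12}\Big).
$$

The bracket is largest at $x=2$, where it equals $17/12$. □

Since $\frac12+\frac14+\frac{17}{12}<3$, the two lemmas bound the right side of (11) by

$$
\frac{\beta_Tu^2}2+\Big(1-\frac{\mu^2}2\Big)Q+\frac{3K^2}\gamma .
$$

Take $\mathbf u$ from (H2) and sum over coordinates. By convexity of the losses, the left sides of (11) add up to at least $R(T)$. By (H1), the quantities $Q$ add up to at most $G^2\sqrt T/\gamma$. This proves (6). □

### C. Other Proximal Functions

The theorem of [1] concerns the update (1), but its appendix is written for a general $h$. For completeness, we show that (5) holds in that setting too. This is the standard FTRL argument [4]–[6] in compressed form, and nothing above depends on it.

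Let $h\ge0$ be closed and 1-strongly convex for a norm $\|\cdot\|$ on a closed convex set $W$, and let $\|\mathbf g_t\|_*\le G$. For $t\ge0$, let $\mathbf w_{t+1}$ minimize

$$
F_t=\langle\mathbf s_t,\cdot\rangle+\sum_{\tau\le t}\Psi_\tau+\beta_th
$$

over $W$. For $\mathbf v\in W$, strong convexity gives $F_{t-1}(\mathbf v)\ge F_{t-1}(\mathbf w_t)+\frac{\beta_{t-1}}2\|\mathbf v-\mathbf w_t\|^2$. By Young's inequality,

$$
F_{t-1}(\mathbf w_t)+\langle\mathbf g_t,\mathbf w_t\rangle
\le F_{t-1}(\mathbf v)+\langle\mathbf g_t,\mathbf v\rangle+\frac{G^2}{2\beta_{t-1}}.
$$

For $t<T$ take $\mathbf v=\mathbf w_{t+1}$, so that the first two terms on the right total at most $F_t(\mathbf w_{t+1})-\Psi_t(\mathbf w_{t+1})$. For $t=T$ take $\mathbf v=\mathbf u\in W$. Summing, and using $F_0(\mathbf w_1)\ge0$ and convexity of the losses, gives (5). □
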